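# Robust updating of the Gaussian graphical model through the choice of the penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model can be updated by shrinking the estimate from each new study towards the current one. A large penalty then lets the analyst ignore an outlying study. We determine how much robustness this offers for $k$ studies of size $n$ in dimension $p$, when a fraction $\varepsilon$ of them is replaced by arbitrary data. The replacements may change over time and come in bursts, but may not depend on later studies or on the analyst's random numbers.

For linear shrinkage, penalties computed from within-study Mahalanobis inner products, such as those chosen by leave-one-out cross-validated likelihood, can need $\exp(c\varepsilon p/n)$ studies to reach constant accuracy. We construct a randomized penalty rule that reads each study once and attains Frobenius error $O\{\varepsilon\sqrt{\log(1/\varepsilon)/n}+\varepsilon\log(1/\varepsilon)/n\}$. It requires an initial target within a constant factor of the truth, and $\varepsilon$ below a constant that depends on this factor. The error is free of the dimension and optimal up to the logarithms of $1/\varepsilon$. For $n$ and $k$ polynomial in $p$, the rule needs $\varepsilon^{-2}p^{2+o(1)}$ studies and stores $\varepsilon^{-3}p^{o(1)}$ matrices of the size of the estimate. Ridge updating attains the same error when that error is below a small multiple of $1/\log p$.

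*AMS subject classifications:* primary 62H12; secondary 62F35, 62L12.

*Keywords:* Contamination; Inverse covariance; Network; Ridge penalty; Shrinkage; Streaming.

## 1. Introduction

Knowledge of a molecular network accumulates over many studies, most of them small and some of them flawed. In a Gaussian graphical model the observations follow $\mathcal N(0,\Sigma)$, and the edges are the nonzero off-diagonal entries of $\Omega=\Sigma^{-1}$. Van Wieringen, Stam, Peeters and van de Wiel [17] proposed to learn this model by updating. When study $t$ arrives, its sample covariance matrix $S_t$ is combined with the current estimate, either by linear (Ledoit–Wolf) shrinkage,

$$\widehat\Sigma_t=(1-\nu_t)S_t+\nu_t\widehat\Sigma_{t-1},\qquad \nu_t\in(0,1],\tag{1}$$

or by targeted ridge estimation, in which $\widehat\Omega_t$ is the positive definite solution of

$$\widehat\Omega_t^{-1}-S_t=\lambda_t(\widehat\Omega_t-\widehat\Omega_{t-1}),\qquad \lambda_t\in(0,\infty].\tag{2}$$

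The values $\nu_t=1$ and $\lambda_t=\infty$ leave the estimate unchanged. On this ground [17] suggested that updating can be made robust to outlying studies, and left open which penalties achieve this.

The difficulty lies in the dimension. A sound study has $\|S_t-\Sigma\|_F\asymp p/\sqrt n$, which leaves much room for outlying studies that look ordinary one at a time but err in a common direction. Offline robust estimators find that direction by revisiting the data. An updating scheme fixes the weight of a study on arrival, and should pass on little more than a $p\times p$ matrix.

We first show that the usual data-driven penalties for (1) fail when $p\gg n$. We then construct penalties whose error is nearly the best possible for any estimator. They use almost as few studies as pooling needs without contamination, and a memory almost of the size of the estimate. The main tool is a power iteration with complex learning rates. Proofs are collected in Section 6.

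### 1.1. Related work

For regression, [16] guard against an outlying data set by constraining cross-validation with all earlier data. A streaming robust covariance estimator based on the median covariation matrix is studied in [8]. Contamination of whole batches was considered by [14]. Our negative result is a sequential counterpart of the low breakdown point of M-estimators of scatter [11].

Polynomial-time estimators with dimension-free error were introduced in [3]. From that work we take the principle that a controlled second moment certifies a mean. Scoring observations against a matrix exponential of the second moment is due to [6]. Both methods store the data.

The closest work is [4], which gives one-pass versions with nearly linear memory. There the contaminated observations are independent and identically distributed, and a Gaussian covariance matrix takes about $p^4/\varepsilon^2$ of them. That paper asks whether the sample size can be made optimal, and whether one pass suffices when the outliers follow no distribution. Theorem 2 with $n=1$ lowers $p^4$ to $p^{2+o(1)}$ and allows arbitrary outliers in arbitrary positions. It does not cover the strongest adversary of [4], who also sees future observations and reorders the clean ones. The bounds of [4] depend more mildly on the condition number, and their memory more mildly on $\varepsilon$.

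Our construction borrows three further ideas. The iteration is a variant of Oja's [12], whose behaviour on arbitrary streams was analysed by [13] under a large spectral gap. Complex exponents as a means to control products of noncommuting matrices come from the multivariate Golden–Thompson inequality [15] and its half-disc form [7]. The use of fresh random sketches for successive blocks is the sketch switching of [1].

## 2. Updating with outlying studies

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. Study $t$ is an $n\times p$ matrix $X_t$, with $n\ge1$, and $S_t=X_t^\top X_t/n$.

**Assumption 1.**

1. The clean studies $X_1^\circ,\dots,X_k^\circ$ are independent, with independent $\mathcal N(0,\Sigma)$ rows. The initial target is $I$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$, where $K\ge2$.
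2. Each $X_t$ is a function of $X_1^\circ,\dots,X_t^\circ$ and of a random seed independent of the clean studies. At most $\varepsilon k$ studies are *outlying*, that is, have $X_t\neq X_t^\circ$.
3. The analyst's random numbers are independent of the clean studies and the seed.

For scheme (1), any other positive definite target reduces to $I$ by a change of coordinates. Below, $c$ and $C$ are positive constants that depend at most on $K$.

Call a penalty rule for (1) *invariant* if $\nu_t$ is a deterministic function of the matrices $X_s\widehat\Sigma_{s-1}^{-1}X_s^\top$, $s\le t$. Leave-one-out cross-validation of the likelihood is invariant. So are empirical Bayes under an inverse Wishart prior centred at the current estimate, and screening by Mahalanobis distances.

**Theorem 1** (*Failure of invariant penalties*). *Let $\Sigma=I/K$ and $\varepsilon\in(0,1)$. For every invariant rule there is a contamination satisfying Assumption 1 such that*

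$$P(\|\widehat\Sigma_k\|\le\tfrac12)\le 4k\exp\{-\varepsilon p/(16Kn)\}.$$

For $K=4$, it thus takes exponentially many studies in $\varepsilon p/n$ to bring the largest eigenvalue within twice its true value. The next theorem shows that the fault lies with the penalties and not with the scheme. Define

$$\psi(\alpha)=\log(1/\alpha)+\frac{\log^2(1/\alpha)}{n},\qquad \delta=\varepsilon\sqrt{\psi(\varepsilon)/n},\qquad \ell=\lceil\log_2(nk)\rceil .$$

**Theorem 2** (*Dimension-free robustness, linear shrinkage*). *There is $\varepsilon_0=\varepsilon_0(K)>0$ for which the following holds. Let $0<\varepsilon\le\varepsilon_0$, let $h\ge1$ be an integer, and let*

$$k\ge\varepsilon^{-2}p^2\ell^{4h+8}.\tag{3}$$

*There is a randomized polynomial-time rule that, given $K,\varepsilon,k,h$, reads each study once, chooses $\nu_t$ when study $t$ arrives, and stores at most*

$$C\ell^{15}(\varepsilon^{-3}+p^{4/h})$$

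*real $p\times p$ matrices. Under Assumption 1, with probability at least $1-1/k$, scheme (1) with this rule satisfies*

$$\|\widehat\Sigma_t-\Sigma\|_F\le C\delta k/t\quad\text{for all }C\varepsilon k\le t\le k,\qquad \|\widehat\Sigma_k^{-1}-\Omega\|_F\le C\delta .$$

Suppose that $nk$ is polynomial in $p$. The choice $h=\lceil\sqrt{\log p}\rceil$ gives $\varepsilon^{-2}p^{2+o(1)}$ studies and $\varepsilon^{-3}p^{o(1)}$ matrices. For fixed $a>0$ and large $p$, the choice $h=\lfloor a\log p/(5\log\ell)\rfloor$ gives $\varepsilon^{-2}p^{2+a}$ studies and $\varepsilon^{-3}\operatorname{polylog}p$ matrices.

No estimator, sequential or not, can guarantee an error of smaller order than $\varepsilon/\sqrt n$. This follows from the usual two-point argument (cf. [2]). The laws of one study under $I$ and under $I+c\varepsilon n^{-1/2}e_1e_1^\top$ are within total variation distance $\varepsilon/10$. A maximal coupling therefore turns one sequence of studies into the other, and respects the budget $\varepsilon k$ with probability at least $9/10$.

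The number of studies is close to that needed for pooling. The average of $k$ clean sample covariance matrices has mean squared error of order $p^2/(nk)$. It reaches accuracy $\delta$ only when $k\gtrsim p^2/\{\varepsilon^2\psi(\varepsilon)\}$.

**Corollary 1** (*Dimension-free robustness, ridge*). *Under the conditions of Theorem 2, suppose also that $\delta\log p\le c$. There is a rule for $\lambda_t$, with the same resources, for which scheme (2) satisfies $\|\widehat\Omega_k-\Omega\|_F\le C\delta$ with probability at least $1-1/k$.*

The construction also applies to means.

**Corollary 2** (*Means*). *Let $x_1^\circ,\dots,x_k^\circ\in\mathbb R^D$ be i.i.d., with identity covariance and mean $\mu$, where $|\mu|\le k$. Assume $\|\langle x_1^\circ-\mu,u\rangle\|_{L^q}\le K\sqrt q$ for all unit $u$ and $q\ge1$. Contaminate them as in parts 2 and 3 of Assumption 1, and put $\ell=\lceil\log_2k\rceil$. If $\varepsilon\le\varepsilon_0(K)$ and $k\ge\varepsilon^{-2}D\ell^{4h+8}$, then a one-pass estimator that stores $C\ell^{15}(\varepsilon^{-3}+D^{2/h})$ vectors has error at most $C\varepsilon\sqrt{\log(1/\varepsilon)}$ with probability at least $1-1/k$.*

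## 3. Why the rule works

Identify the symmetric $p\times p$ matrices isometrically with $\mathbb R^D$, where $D=p(p+1)/2$. A study becomes a standardized residual $z_t\in\mathbb R^D$, which is accepted ($w_t=1$) or rejected ($w_t=0$).

A few accepted outliers can shift the average far only if they inflate the second moment in the direction of the shift. So it suffices to keep $\|\sum_t w_tz_tz_t^\top\|$ small while rejecting few clean studies. This matrix has of order $p^4$ entries, and we must control it without storing it.

### 3.1. Probes

A *probe* with rate $\zeta$ is a random vector that is multiplied by $\exp(\zeta zz^\top)$ whenever a vector $z$ is accepted. This takes $O(D)$ operations. The factors do not commute, so the growth of the probe is not determined by $\sum_t w_tz_tz_t^\top$. A circle of complex rates nevertheless detects the top eigenvalue, whatever the order of the factors.

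**Proposition 1** (*Growth at a complex rate*). *Let $A_1,\dots,A_m$ be real symmetric matrices, let $L\in\mathbb R$, and put $P(\zeta)=e^{-L\zeta}e^{\zeta A_m}\cdots e^{\zeta A_1}$. For every $\eta>0$,*

$$\lambda_{\max}\Big(\sum_tA_t\Big)\le L+\frac2\eta\log\max_{|\zeta|=\eta}\|P(\zeta)\|.$$

We therefore reject the vectors that would make the probes grow.

### 3.2. The sieve

A *sieve* processes $J$ consecutive blocks of $b$ vectors. Its parameters are a bound $M\ge b$, a radius $\eta>0$ and a threshold $\tau\ge1$. Put $N=4\lceil C_0J\eta M\rceil$, with $C_0$ a large absolute constant, and $\zeta_m=\eta e^{2\pi\mathrm im/N}$ for $1\le m\le N$.

For each block $j$ and each $m$, draw $\ell^2$ independent standard complex Gaussian probes in $\mathbb C^D$, with rate $\zeta_m$.

* Before block $j$, multiply each of its probes by $\exp(\zeta_mzz^\top)$ for every accepted $z$, and by $e^{-b\zeta_m}$ at the end of every block.
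* During block $j$, keep its probes $v$ fixed, and accept $z$ if and only if
$$\sum_v|z^\top v|^2\le\tau\sum_v|v|^2.$$

Separate probes for each block ensure that a probe never influences the data on which it is trained.

For the analysis, let $A_j$ be the sum of $zz^\top$ over the vectors accepted in block $j$. Let $P_j(\zeta)$ be $e^{-jb\zeta}$ times the ordered product of $\exp(\zeta zz^\top)$ over those accepted in blocks $1,\dots,j$, with later fact# Robust updating of the Gaussian graphical model through the choice of the penalty

**Abstract.** A Gaussian graphical model can be updated by shrinking the estimate from each new study towards the current one. A large penalty then lets the analyst ignore an outlying study. We determine how much robustness this offers for $k$ studies of size $n$ in dimension $p$, when a fraction $\varepsilon$ of them is replaced by arbitrary data. The replacements may change over time and come in bursts, but may not depend on later studies or on the analyst's random numbers.

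For linear shrinkage, penalties computed from within-study Mahalanobis inner products, such as those chosen by leave-one-out cross-validated likelihood, can need $\exp(c\varepsilon p/n)$ studies to reach constant accuracy. We construct a randomized penalty rule that reads each study once and attains Frobenius error $O\{\varepsilon\sqrt{\log(1/\varepsilon)/n}+\varepsilon\log(1/\varepsilon)/n\}$. It requires an initial target within a constant factor of the truth, and $\varepsilon$ below a constant that depends on this factor. The error is free of the dimension and optimal up to the logarithms of $1/\varepsilon$. For $n$ and $k$ polynomial in $p$, the rule needs $\varepsilon^{-2}p^{2+o(1)}$ studies and stores $\varepsilon^{-3}p^{o(1)}$ matrices of the size of the estimate. Ridge updating attains the same error when that error is below a small multiple of $1/\log p$.

*AMS subject classifications:* primary 62H12; secondary 62F35, 62L12.

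*Keywords:* Contamination; Inverse covariance; Network; Ridge penalty; Shrinkage; Streaming.

## 1. Introduction

Knowledge of a molecular network accumulates over many studies, most of them small and some of them flawed. In a Gaussian graphical model the observations follow $\mathcal N(0,\Sigma)$, and the edges are the nonzero off-diagonal entries of $\Omega=\Sigma^{-1}$. Van Wieringen, Stam, Peeters and van de Wiel [16] proposed to learn this model by updating. When study $t$ arrives, its sample covariance matrix $S_t$ is combined with the current estimate, either by linear (Ledoit–Wolf) shrinkage,

$$\widehat\Sigma_t=(1-\nu_t)S_t+\nu_t\widehat\Sigma_{t-1},\qquad \nu_t\in(0,1],\tag{1}$$

or by targeted ridge estimation, in which $\widehat\Omega_t$ is the positive definite solution of

$$\widehat\Omega_t^{-1}-S_t=\lambda_t(\widehat\Omega_t-\widehat\Omega_{t-1}),\qquad \lambda_t\in(0,\infty].\tag{2}$$

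The values $\nu_t=1$ and $\lambda_t=\infty$ leave the estimate unchanged. On this ground [16] suggested that updating can be made robust to outlying studies, and left open which penalties achieve this.

The difficulty lies in the dimension. A sound study has $\|S_t-\Sigma\|_F\asymp p/\sqrt n$, which leaves much room for outlying studies that look ordinary one at a time but err in a common direction. Offline robust estimators find that direction by revisiting the data. An updating scheme fixes the weight of a study on arrival, and should pass on little more than a $p\times p$ matrix.

We first show that the usual data-driven penalties for (1) fail when $p\gg n$. We then construct penalties whose error is nearly the best possible for any estimator, provided that $\Sigma$ is well conditioned and the outlying fraction is small. They use almost as few studies as pooling needs without contamination and, for a fixed outlying fraction, a memory almost of the size of the estimate. The main tool is a power iteration with complex learning rates. Proofs are collected in Section 6.

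### 1.1. Related work

For regression, [15] guard against an outlying data set by constraining cross-validation with all earlier data. A streaming robust covariance estimator based on the median covariation matrix is studied in [7]. Contamination of whole batches was considered by [13]. Our negative result is a sequential counterpart of the low breakdown point of M-estimators of scatter [10].

Polynomial-time estimators with dimension-free error were introduced in [3]. From that work we take the principle that a controlled second moment certifies a mean. Scoring observations against a matrix exponential of the second moment is due to [5]. Both methods store the data.

The closest work is [4], which gives one-pass versions with nearly linear memory. There the contaminated observations are independent and identically distributed, and a Gaussian covariance matrix takes about $p^4/\varepsilon^2$ of them. That paper asks whether the sample size can be made optimal, and whether one pass suffices when the outliers follow no distribution. Theorem 2 with $n=1$ lowers $p^4$ to $p^{2+o(1)}$ and allows arbitrary outliers in arbitrary positions. It does not cover the strongest adversary of [4], who also sees future observations and reorders the clean ones. The bounds of [4] depend more mildly on the condition number, and their memory more mildly on $\varepsilon$.

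Our construction borrows three further ideas. The iteration is a variant of Oja's [11], whose behaviour on arbitrary streams was analysed by [12] under a large spectral gap. Complex exponents as a means to control products of noncommuting matrices come from the multivariate Golden–Thompson inequality [14] and its half-disc form [6]. The use of fresh random sketches for successive blocks is the sketch switching of [1].

## 2. Updating with outlying studies

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. Study $t$ is an $n\times p$ matrix $X_t$, with $n\ge1$, and $S_t=X_t^\top X_t/n$.

**Assumption 1.**

1. The clean studies $X_1^\circ,\dots,X_k^\circ$ are independent, with independent $\mathcal N(0,\Sigma)$ rows. The initial target is $I$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$, where $K\ge2$.
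2. Each $X_t$ is a function of $X_1^\circ,\dots,X_t^\circ$ and of a random seed independent of the clean studies. At most $\varepsilon k$ studies are *outlying*, that is, have $X_t\neq X_t^\circ$.
3. The analyst's random numbers are independent of the clean studies and the seed.

For scheme (1), any other positive definite target reduces to $I$ by a change of coordinates. Below, $c$ and $C$ are positive constants that depend at most on $K$.

Call a penalty rule for (1) *invariant* if $\nu_t$ is a deterministic function of the matrices $X_s\widehat\Sigma_{s-1}^{-1}X_s^\top$, $s\le t$. Leave-one-out cross-validation of the likelihood is invariant. So are empirical Bayes under an inverse Wishart prior centred at the current estimate, and screening by Mahalanobis distances.

**Theorem 1** (*Failure of invariant penalties*). *Let $\Sigma=I/K$ and $\varepsilon\in(0,1)$. For every invariant rule there is a contamination satisfying Assumption 1 such that*

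$$P(\|\widehat\Sigma_k\|\le\tfrac12)\le 4k\exp\{-\varepsilon p/(16Kn)\}.$$

For $K=4$, it thus takes exponentially many studies in $\varepsilon p/n$ to bring the largest eigenvalue within twice its true value. The next theorem shows that other penalties do far better. Define

$$\psi(\alpha)=\log(1/\alpha)+\frac{\log^2(1/\alpha)}{n},\qquad \delta=\varepsilon\sqrt{\psi(\varepsilon)/n},\qquad \ell=\lceil\log_2(nk)\rceil .$$

**Theorem 2** (*Dimension-free robustness, linear shrinkage*). *There is $\varepsilon_0=\varepsilon_0(K)>0$ for which the following holds. Let $0<\varepsilon\le\varepsilon_0$, let $h\ge1$ be an integer, and let*

$$k\ge\varepsilon^{-2}p^2\ell^{4h+8}.\tag{3}$$

*There is a randomized polynomial-time rule that, given $K,\varepsilon,k,h$, reads each study once, chooses $\nu_t$ when study $t$ arrives, and stores at most*

$$C\ell^{15}(\varepsilon^{-3}+p^{4/h})$$

*real $p\times p$ matrices. Under Assumption 1, with probability at least $1-1/k$, scheme (1) with this rule satisfies*

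$$\|\widehat\Sigma_t-\Sigma\|_F\le C\delta k/t\quad\text{for all }C\varepsilon k\le t\le k,\qquad \|\widehat\Sigma_k^{-1}-\Omega\|_F\le C\delta .$$

Suppose that $nk$ is polynomial in $p$. The choice $h=\lceil\sqrt{\log p}\rceil$ gives $\varepsilon^{-2}p^{2+o(1)}$ studies and $\varepsilon^{-3}p^{o(1)}$ matrices. For fixed $a>0$ and large $p$, the choice $h=\lfloor a\log p/(5\log\ell)\rfloor$ gives $\varepsilon^{-2}p^{2+a}$ studies and $\varepsilon^{-3}\operatorname{polylog}p$ matrices.

No estimator, sequential or not, can guarantee an error of smaller order than $\varepsilon/\sqrt n$. This follows from the usual two-point argument (cf. [2]). The laws of one study under $I$ and under $I+c\varepsilon n^{-1/2}e_1e_1^\top$ are within total variation distance $\varepsilon/10$. A maximal coupling therefore turns one sequence of studies into the other, and respects the budget $\varepsilon k$ with probability at least $9/10$.

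The number of studies is close to that needed for pooling. The average of $k$ clean sample covariance matrices has mean squared error of order $p^2/(nk)$. It reaches accuracy $\delta$ only when $k\gtrsim p^2/\{\varepsilon^2\psi(\varepsilon)\}$.

**Corollary 1** (*Dimension-free robustness, ridge*). *Under the conditions of Theorem 2, suppose also that $\delta\log p\le c$. There is a rule for $\lambda_t$, with the same resources, for which scheme (2) satisfies $\|\widehat\Omega_k-\Omega\|_F\le C\delta$ with probability at least $1-1/k$.*

The construction also applies to means.

**Corollary 2** (*Means*). *Let $x_1^\circ,\dots,x_k^\circ\in\mathbb R^D$ be i.i.d., with identity covariance and mean $\mu$, where $|\mu|\le k$. Assume $\|\langle x_1^\circ-\mu,u\rangle\|_{L^q}\le K\sqrt q$ for all unit $u$ and $q\ge1$. Contaminate them as in parts 2 and 3 of Assumption 1, and put $\ell=\lceil\log_2k\rceil$. If $\varepsilon\le\varepsilon_0(K)$ and $k\ge\varepsilon^{-2}D\ell^{4h+8}$, then a one-pass estimator that stores $C\ell^{15}(\varepsilon^{-3}+D^{2/h})$ vectors has error at most $C\varepsilon\sqrt{\log(1/\varepsilon)}$ with probability at least $1-1/k$.*

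## 3. Why the rule works

Identify the symmetric $p\times p$ matrices isometrically with $\mathbb R^D$, where $D=p(p+1)/2$. A study becomes a standardized residual $z_t\in\mathbb R^D$, which is accepted ($w_t=1$) or rejected ($w_t=0$).

A few accepted outliers can shift the average far only if they inflate the second moment in the direction of the shift. So it suffices to keep $\|\sum_t w_tz_tz_t^\top\|$ small while rejecting few clean studies. This matrix has of order $p^4$ entries, and we must control it without storing it.

### 3.1. Probes

A *probe* with rate $\zeta$ is a random vector that is multiplied by $\exp(\zeta zz^\top)$ whenever a vector $z$ is accepted. This takes $O(D)$ operations. The factors do not commute, so the growth of the probe is not determined by $\sum_t w_tz_tz_t^\top$. A circle of complex rates nevertheless detects the top eigenvalue, whatever the order of the factors.

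**Proposition 1** (*Growth at a complex rate*). *Let $A_1,\dots,A_m$ be real symmetric matrices, let $L\in\mathbb R$, and put $P(\zeta)=e^{-L\zeta}e^{\zeta A_m}\cdots e^{\zeta A_1}$. For every $\eta>0$,*

$$\lambda_{\max}\Big(\sum_tA_t\Big)\le L+\frac2\eta\log\max_{|\zeta|=\eta}\|P(\zeta)\|.$$

We therefore reject the vectors that would make the probes grow.

### 3.2. The sieve

A *sieve* processes $J$ consecutive blocks of $b$ vectors. Its parameters are a bound $M\ge b$, a radius $\eta>0$ and a threshold $\tau\ge1$. Put $N=4\lceil C_0J\eta M\rceil$, with $C_0$ a large absolute constant, and $\zeta_m=\eta e^{2\pi\mathrm im/N}$ for $1\le m\le N$.

For each block $j$ and each $m$, draw $\ell^2$ independent standard complex Gaussian probes in $\mathbb C^D$, with rate $\zeta_m$.

* Before block $j$, multiply each of its probes by $\exp(\zeta_mzz^\top)$ for every accepted $z$, and by $e^{-b\zeta_m}$ at the end of every block.
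* During block $j$, keep its probes $v$ fixed, and accept $z$ if and only if
$$\sum_v|z^\top v|^2\le\tau\sum_v|v|^2.$$

Separate probes for each block ensure that a probe never influences the data on which it is trained.

For the analysis, let $A_j$ be the sum of $zz^\top$ over the vectors accepted in block $j$. Let $P_j(\zeta)$ be $e^{-jb\zeta}$ times the ordered product of $\exp(\zeta zz^\top)$ over those accepted in blocks $1,\dots,j$, with later factors on the left. With $P_{jm}=P_j(\zeta_m)$, define

$$\Phi_j=\sum_m\|P_{jm}\|_F^2,\quad \rho_j=\Phi_j^{-1}\operatorname{Re}\sum_mP_{jm}P_{jm}^*,\quad \rho_j'=\Phi_j^{-1}\operatorname{Re}\sum_m\cos(2\pi m/N)P_{jm}P_{jm}^* .$$

Then $\rho_j$ is a *density*, that is, positive semidefinite with trace one. Moreover $-\rho_j\preceq\rho_j'\preceq\rho_j$, and $\rho_j'$ has trace norm at most one. These matrices are never computed.

**Proposition 2** (*Sieve*). *Suppose that $D,Jb\le2^\ell$ and $\theta:=\eta M\ell\le1/8$.*

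(i) *If every input block has $\|\sum zz^\top\|\le M$, then*

$$\Big\|\sum_jA_j\Big\|\le Jb+\frac{C\ell}{\eta}+2\sum_j\langle\rho'_{j-1},A_j-bI\rangle+C\theta\sum_j\langle\rho_{j-1},A_j+bI\rangle.\tag{4}$$

(ii) *If the input is independent of the initial probes, then with probability at least $1-2Jb\,e^{-c\ell^2}$, every $z$ accepted in any block $j$ satisfies $z^\top\rho_{j-1}z\le4\tau$.*

*The constants are absolute. When both conclusions hold,*

$$\Big\|\sum_jA_j\Big\|\le C_1(\tau Jb+\ell/\eta).\tag{5}$$

For $\eta=1/(8M\ell)$, the sieve improves the trivial bound $JM$ to $C(\tau Jb+\ell^2M)$. This gain can be iterated over longer and longer windows.

### 3.3. The filter

The *filter* has a length $L$, a contamination level $\alpha\le1/10$ and a constant $K_0\ge1$. Put

$$J=\lceil\ell^3D^{1/h}\rceil,\qquad M_i=\ell^4J^i+\ell^{3i+3}D,\qquad \tau_\alpha=8e^2K_0^2\psi(\alpha).$$

An arriving vector passes through the following levels. Once rejected, it is replaced by zero at all later levels.

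* **Level 0** rejects $z$ if $|z|^2>M_0$.
* **Level $i$**, for $1\le i\le h$, runs a fresh sieve on each successive window of $J^i$ vectors. It has $J$ blocks, $b=J^{i-1}$, $M=M_{i-1}$, $\eta=1/(8M\ell)$ and $\tau=\ell^3$. The last window is padded with zeros.
* **The top level** runs one sieve with $\lfloor L/b\rfloor$ blocks and
$$b=\lfloor\alpha^2L/(6\ell^6)\rfloor,\qquad M=6\ell^4b,\qquad\eta=\ell/(\alpha L),\qquad\tau=\tau_\alpha .$$
The fewer than $b$ remaining vectors are rejected.

Each sieve trains on the vectors that it accepts, regardless of decisions at higher levels. Set $w_t=1$ if no level rejects $z_t$.

Clean vectors will satisfy

$$\|\langle y,u\rangle\|_{L^q}\le K_0(\sqrt q+q/\sqrt n)\qquad\text{for all }|u|=1,\ q\ge1.\tag{6}$$

From now on, *with high probability* means with probability at least $1-(C/\ell)^\ell$. This property survives the intersection of $2^{O(\ell)}$ events. Constants may depend on $K_0$, which will depend only on $K$.

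**Proposition 3** (*Filter*). *Let $\ell\ge C$ and $\alpha^{-2}D\ell^{4h+7}\le L\le2^\ell$.*

(i) *For any input independent of the filter's random numbers, $\|\sum_tw_tz_tz_t^\top\|\le C\tau_\alpha L$ with high probability.*

(ii) *Let $(y_t,z_t)$ be adapted to a filtration $(\mathcal F_t)$ that is independent of the filter's random numbers. Suppose that the $y_t$ are identically distributed and satisfy (6), and that $y_t$ is independent of $\mathcal F_{t-1}$. Put*

$$\mu=\mathbb Ey_1,\qquad \gamma=\|\mathbb Ey_1y_1^\top-I\|,\qquad O=\{t:z_t\ne y_t\}.$$

*With high probability, if $|O|\le\alpha L$, then at most $3\alpha L$ vectors are rejected, and*

$$\max_{t'\le L}\Big|\sum_{t\le t'}w_t(z_t-\mu)\Big|\le CL\big\{\alpha\sqrt{\psi(\alpha)}+\sqrt{\alpha\gamma}\big\}.$$

## 4. Practical complications

### 4.1. An inaccurate initial target

The filter needs residuals that are nearly centred and whitened. The required estimate of $\Sigma$ must be learned along the way, and a burst of outlying studies must not destroy it. The following rule achieves this and is the rule of Theorem 2.

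Fix a small constant $\alpha_*=\alpha_*(K)\le1/10$. Let $i_0$ be the largest integer with $2^{i_0+1}\varepsilon\le\alpha_*/20$. Put $k_i=\lfloor2^{-i}k\rfloor$ and $x_t=\sqrt nS_t\in\mathbb R^D$. All filters below use independent random numbers.

**Burn-in.** Split the first $k_{i_0}$ studies into $10\ell$ epochs of length $L=\lfloor k_{i_0}/(10\ell)\rfloor$, ignoring the remainder. Keep a list of candidates, which initially contains only $\sqrt nI$. In each epoch:

1. For every candidate $x$ and every $r\in\{1,2,4,\dots,2^\ell\}$, run a filter with level $\alpha_*$ on $z_t=(x_t-x)/r$.
2. Among the runs that reject at most $3\alpha_*L$ studies, take one with the least $r$, and append the average of its accepted $x_t$ to the list. If there is no such run, append $\sqrt nI$.

At the end, select a candidate within distance $1/2$ of more than half of the list. Divide it by $\sqrt n$ and clip its eigenvalues to $[1/K,K]$. Call the result $T_{i_0}$.

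**Rounds.** For $i=i_0,\dots,1$, round $i$ consists of the studies $k_i<t\le k_{i-1}$. Run a filter with level $\alpha_i=2^{i+1}\varepsilon$ on

$$z_t=\sqrt{n/2}\,(T_i^{-1/2}S_tT_i^{-1/2}-I).$$

Let $T_{i-1}$ be the average of the accepted $S_t$, with eigenvalues clipped to $[1/K,K]$. Any $T_i$ left undefined by these instructions is set to $I$.

**Penalties.** Put $\pi_0=\varepsilon^2/\sqrt n$. Let $\pi_t=0$ during the burn-in and $\pi_t=2^{-i}w_t$ in round $i$. Set

$$\nu_t=1-\frac{\pi_t}{\pi_0+\dots+\pi_t}.\tag{7}$$

### 4.2. Edge selection

Let an estimate of $\Omega$ have Frobenius error at most $C\delta$, and select the pairs whose estimated entry exceeds $\kappa$ in absolute value. Each false edge, and each missed edge with $|\Omega_{jj'}|\ge2\kappa$, contributes at least $\kappa^2$ to the squared error. There are thus at most $(C\delta/\kappa)^2$ such mistakes, whatever $p$. In particular, the graph is recovered exactly if all its edges have strength above $2C\delta$. No sparsity is needed.

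## 5. Conclusion and discussion

Under Assumption 1, with a small outlying fraction and enough studies, one scalar penalty per study makes updating nearly as robust as any estimator can be. For linear shrinkage with $p\gg n$, invariant penalties cannot achieve this. A small collection of probes, which remembers the directions of earlier residuals, is sufficient.

The result concerns orders of magnitude. The logarithmic powers have not been optimized and are too large for direct use, and memory is counted in real numbers under exact arithmetic. Assumption 1 also excludes outlying studies designed in response to the estimates published by the randomized rule. It remains open whether a deterministic rule can match Theorem 2, and whether both $p^{o(1)}$ factors can be made polylogarithmic at once.

## 6. Proofs

**Proof of Theorem 1.** Write $S_t^\circ$ for the sample covariance matrix of $X_t^\circ$, and put $G=p/(2Kn)$ and $m_t=\|\widehat\Sigma_t\|$. The $\chi^2_p$ lower tail bound, applied to one row of each study, shows that $\|S_t^\circ\|\ge G$ for all $t$, except with probability $ke^{-p/16}$.

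Let $B_t$ be independent Bernoulli$(\varepsilon/2)$ variables. If $B_t=1$, replace $X_t^\circ$ by

$$X_t=X_t^\circ\widehat\Sigma_{t-1}^{-1/2}R\,\widehat\Sigma_{t-1}^{1/2}.$$

Here $R$ is an orthogonal matrix that maps a top unit eigenvector $u$ of $\widehat\Sigma_{t-1}$ to one of $W=\widehat\Sigma_{t-1}^{-1/2}S_t^\circ\widehat\Sigma_{t-1}^{-1/2}$. The replacement preserves $X_t\widehat\Sigma_{t-1}^{-1}X_t^\top$, so $a_t=1-\nu_t$ does not depend on $B_t$. It also gives $u^\top S_tu=m_{t-1}\|W\|\ge\|S_t^\circ\|$. Hence, when $\|S_t^\circ\|\ge G$,

$$m_t\ge a_tG,\qquad m_t\ge\min(m_{t-1},1)-a_t+a_tGB_t .$$

Put $\vartheta=\varepsilon G/4$. The claimed bound is $4ke^{-\vartheta/2}$, so we may assume $\vartheta\ge1$. Let $V_t$ be $\exp\{\vartheta(1-m_t)_+\}$ times the indicator that $\|S_s^\circ\|\ge G$ for all $s\le t$. If $a_t\ge1/G$, then $V_t\le1$. Otherwise, averaging over $B_t$ gives

$$\mathbb E_{B_t}V_t\le1+V_{t-1}\exp\{\vartheta a_t-\tfrac\varepsilon4\min(1,\vartheta a_tG)\}\le1+V_{t-1}.$$

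Thus $\mathbb EV_k\le k+1$, and $P(m_k\le\frac12)\le(k+1)e^{-\vartheta/2}+ke^{-p/16}$.

To satisfy Assumption 1, stop replacing when the budget is exhausted. If $k\ge G$, this alters the process with probability at most $e^{-\varepsilon k/6}\le e^{-\vartheta/2}$, and the claim follows.

If $k<G$, note that $\widehat\Sigma_k$ is a convex combination of $I,S_1,\dots,S_k$. The inequality $m_k\le\frac12$ forces some $S_t$ to have weight at least $1/(2k)$. This is impossible when all $\|S_t\|\ge G$. ∎

**Proof of Proposition 1.** Let $u$ be a top unit eigenvector of $\sum_tA_t$, and put $f(\zeta)=u^\top P(\zeta)u$. This function is entire, with $f(0)=1$ and $f'(0)=\lambda_{\max}(\sum_tA_t)-L$. On the imaginary axis $P$ is unitary, so $|f|\le1$ there. Let $a=\log\max_{|\zeta|=\eta}\|P(\zeta)\|\ge0$.

On the right half of the disc $|\zeta|<\eta$, the bounded harmonic function $(4/\pi)\operatorname{Re}\arctan(\zeta/\eta)$ has boundary value $0$ on the diameter and $1$ on the arc. The maximum principle gives

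$$\log|f(x)|\le(4a/\pi)\arctan(x/\eta),\qquad 0<x<\eta.$$

Divide by $x$ and let $x\downarrow0$ to obtain $f'(0)\le4a/(\pi\eta)\le2a/\eta$. ∎

Proposition 2 requires an estimate for the effect of one block on a probe.

**Lemma 1.** *Let $b\le2^\ell$, $A=\sum_{t\le b}z_tz_t^\top$, $\|A\|\le M$ and $\theta=|\zeta|M\ell\le1/4$. Put $Q=e^{\zeta z_bz_b^\top}\cdots e^{\zeta z_1z_1^\top}$. For all $v\in\mathbb C^D$, with $C$ absolute,*

$$\big|\,|Qv|^2-|v|^2-2(\operatorname{Re}\zeta)v^*Av\,\big|\le C\theta|\zeta|\,v^*Av .$$

**Proof.** We may assume that all $z_t\ne0$. Let $v_0=v$ and $v_t=e^{\zeta z_tz_t^\top}v_{t-1}=v_{t-1}+a_t\beta_tz_t$, where

$$\beta_t=z_t^\top v_{t-1},\qquad a_t=(e^{\zeta|z_t|^2}-1)/|z_t|^2,\qquad |a_t|\le2|\zeta| .$$

Put $\beta_t^0=z_t^\top v$, so that $|\beta^0|^2=v^*Av$. Then $\beta=\beta^0+\Gamma_<\operatorname{diag}(a)\beta$, where $\Gamma_<$ is the strictly lower triangular part of the Gram matrix $\Gamma$ of the $z_t$.

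A dyadic partition of the triangle writes $\Gamma_<$ as a sum of $\ell$ matrices, each consisting of submatrices of $\Gamma$ in disjoint rows and columns (cf. [8]). So $\|\Gamma_<\|\le\ell M$, and hence $|\beta-\beta^0|\le4\theta|\beta^0|$. Finally,

$$|v_t|^2-|v_{t-1}|^2=\frac{e^{2(\operatorname{Re}\zeta)|z_t|^2}-1}{|z_t|^2}|\beta_t|^2=2(\operatorname{Re}\zeta)\{1+O(\theta)\}|\beta_t|^2 .$$

Sum over $t$. ∎

**Proof of Proposition 2.** (i) Apply Lemma 1 to the columns of $P_{j-1}(\zeta_m)$. Since $b\le M$, we have $|e^{-b\zeta_m}|^2=1-2b\operatorname{Re}\zeta_m+O(\theta\eta b)$. Summation over $m$ gives

$$\Phi_j/\Phi_{j-1}\le1+2\eta\langle\rho'_{j-1},A_j-bI\rangle+C\theta\eta\langle\rho_{j-1},A_j+bI\rangle,\qquad\Phi_0=ND.\tag{8}$$

Next we pass from the $N$ rates to the whole circle. On $|\zeta|=2\eta$, Lemma 1 gives $\|P_J(\zeta)\|\le e^{CJ\eta M}\le2^N$, if $C_0$ is large. Write $P_J(\eta\omega)=\sum_{q\ge0}H_q\omega^q$. By Cauchy's estimate, $\|H_q\|\le2^{N-q}$. For $0\le q<N$,

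$$\frac1N\sum_mP_J(\zeta_m)e^{-2\pi\mathrm imq/N}=\sum_{s\ge0}H_{q+sN}.$$

Therefore

$$\max_{|\zeta|=\eta}\|P_J(\zeta)\|\le\sum_q\|H_q\|\le N\Phi_J^{1/2}+4\le5N\Phi_J^{1/2}.$$

The last step uses $\Phi_J\ge1$, which holds because $\mathrm i\eta$ is one of the rates. Proposition 1 now yields $\|\sum_jA_j\|\le Jb+\eta^{-1}\log(25N^2\Phi_J)$. Insert (8), and use $\log(1+x)\le x$ and $\log(25N^3D)\le C\ell$, to obtain (4).

(ii) Condition on the input and on the probes of the blocks before $j$. This fixes $P_{j-1}$ and leaves the initial probes of block $j$ independent Gaussians. For a given $z$, the sums $\sum_v|z^\top v|^2$ and $\sum_v|v|^2$ have means $\ell^2\Phi_{j-1}z^\top\rho_{j-1}z$ and $\ell^2\Phi_{j-1}$.

Each is a sum of $\ell^2$ independent copies of a nonnegative Gaussian quadratic form, whose sub-exponential norm is at most a constant times its mean. By Bernstein's inequality, the first sum is at least half its mean and the second at most twice its mean, except with probability $2e^{-c\ell^2}$. Acceptance then implies $z^\top\rho_{j-1}z\le4\tau$. Take a union bound over the input.

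Inequality (5) follows from (4) and $-\rho_j\preceq\rho_j'\preceq\rho_j$. ∎

The facts about clean vectors needed for Proposition 3 are gathered next.

**Lemma 2.** *Let $y_t$, $L$ and $\alpha$ be as in Proposition 3(ii), and put $\tau=\tau_\alpha$.*

(a) *For any density $\rho$, the variable $Y=y_1^\top\rho y_1$ satisfies $\|Y\|_{L^\ell}\le C\ell^2$ and $\mathbb E[Y1_{\{Y>\tau\}}]\le\alpha^2\tau$.*

(b) *If $(g_t)$ is adapted to a filtration $(\mathcal G_t)$ and $\|g_t\|_{L^\ell}\le C\ell^2$, then $|\sum_{t\le L}\{g_t-\mathbb E(g_t\mid\mathcal G_{t-1})\}|\le\alpha L/2$ with high probability.*

(c) *With high probability, for all $t'\le L$, all unit $u$ and all index sets $B$ with $|B|\le4\alpha L$,*

$$\Big|\sum_{t\le t'}(y_t-\mu)\Big|\le\alpha L,\qquad\sum_{t\in B}|\langle y_t,u\rangle|\le6\alpha\sqrt\tau L,\qquad\sum_{t\notin B}\langle y_t,u\rangle^2\ge(1-\gamma-7\alpha\tau)L .$$

**Proof.** (a) Diagonalize $\rho$. Minkowski's inequality and (6) give $\|Y\|_{L^q}\le8K_0^2(q+q^2/n)$. For $q=\log(1/\alpha)$ this yields $\mathbb E(Y/\tau)^q\le\alpha^2$.

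(b) Burkholder's inequality implies $\|\sum_td_t\|_{L^q}\le Cq(\sum_t\|d_t\|_{L^q}^2)^{1/2}$ for martingale differences and $q\ge2$. The sum thus has $L^\ell$ norm at most $C\ell^3\sqrt L\le C\alpha L/\ell$. Apply Markov's inequality.

(c) Let $f$ be 1-Lipschitz with $f(0)=0$, and let $\sigma_t$ be independent random signs. Symmetrization and the contraction principle [9, Lemma 6.3 and Theorem 4.12] give

$$\Big\|\sup_{|u|=1}\Big|\sum_{t\le t'}\{f(\langle y_t,u\rangle)-\mathbb Ef(\langle y_t,u\rangle)\}\Big|\,\Big\|_{L^\ell}\le4\Big\|\,\Big|\sum_{t\le t'}\sigma_ty_t\Big|\,\Big\|_{L^\ell}\le C\ell^2\sqrt{LD}.$$

The last step uses the Khintchine–Kahane inequality and (a) with $\rho=I/D$. The supremum is therefore at most $\alpha L$ with high probability.

The choice $f(x)=x$ gives the first claim. For the second, take $f(x)=(|x|-\sqrt\tau)_+$ and use $|x|\le\sqrt\tau+f(x)$. For the third, take $f(x)=\min(x^2,\tau)/(2\sqrt\tau)$ and use $\sum_{t\notin B}x_t^2\ge\sum_t\min(x_t^2,\tau)-|B|\tau$. Part (a), with $\rho=uu^\top$, bounds the expectations. ∎

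**Proof of Proposition 3.** Put $\tau=\tau_\alpha$.

(i) The input to each level is independent of that level's probes. So the conclusion of Proposition 2(ii) holds for all sieves with high probability.

We claim that the output of level $i$ has $\|\sum zz^\top\|\le M_i$ on each of its windows. This is clear for $i=0$, with windows of length one. If it holds for $i-1$, then (5), $J\ge\ell^3$ and $\ell\ge C$ give the bound

$$C_1(\ell^3J^i+8\ell^2M_{i-1})\le M_i .$$

Since $\ell^{3h}D\le J^h\le\ell^{4h}D$, we have $M_h\le2\ell^4J^h$, and the top-level block length satisfies $b\ge J^h$. A top-level block meets at most $3b/J^h$ windows of level $h$, so it obeys the bound $M=6\ell^4b$. The top level has $\theta\le\alpha$ and $\ell/\eta=\alpha L$. Now (5) proves (i).

(ii) Add the filter's random numbers to $\mathcal F_0$. At every level, the score of the $t$th vector has the form $z^\top\hat\rho z$ for an $\mathcal F_{t-1}$-measurable density $\hat\rho$; at level 0, take $\hat\rho=I/D$. Below the top level all thresholds are at least $\ell^3$. By Lemma 2(a) and Markov's inequality, with high probability no $y_t$ exceeds any of them.

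At the top level, $y_t$ exceeds the threshold with conditional probability at most $\alpha^2$. By Lemma 2(b), this happens at most $\alpha L$ times. Let $B$ be the union of $O$ and the set of rejected indices. Counting the leftover vectors, $|B|\le3\alpha L$.

Write $\rho_{(t)}$ and $\rho'_{(t)}$ for the top-level matrices $\rho_{j-1}$ and $\rho'_{j-1}$ when $t$ lies in block $j$. They are $\mathcal F_{t-1}$-measurable. With sums restricted to the complete blocks,

$$\sum_j\langle\rho'_{j-1},A_j-bI\rangle=\sum_t\langle\rho'_{(t)},y_ty_t^\top-I\rangle+\sum_{t\in O}w_tz_t^\top\rho'_{(t)}z_t-\sum_{t\in B}y_t^\top\rho'_{(t)}y_t .$$

The first term is at most $(\gamma+\alpha)L$ by Lemma 2(b). The second is at most $4\alpha\tau L$ by Proposition 2(ii). By Lemma 2(a) and (b), the third has absolute value at most

$$|B|\tau+\sum_t(y_t^\top\rho_{(t)}y_t-\tau)_+\le C\alpha\tau L .$$

The last term of (4) is also at most $C\alpha\tau L$, because $\theta\le\alpha$. Thus

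$$\Big\|\sum_tw_tz_tz_t^\top\Big\|\le L+C(\gamma+\alpha\tau)L .$$

Subtract the lower bound of Lemma 2(c). For every unit $u$ this gives $\sum_{t\in O}w_t\langle z_t,u\rangle^2\le C(\gamma+\alpha\tau)L$, and by the Cauchy–Schwarz inequality,

$$\sum_{t\in O}w_t|\langle z_t,u\rangle|\le CL(\sqrt{\alpha\gamma}+\alpha\sqrt\tau).$$

Finally, with all sums restricted to $t\le t'$,

$$\sum_tw_t(z_t-\mu)=\sum_t(y_t-\mu)-\sum_{t\in B}(y_t-\mu)+\sum_{t\in O}w_t(z_t-\mu).$$

Lemma 2(c), the preceding bound and $|\mu|\le\sqrt\tau$ complete the proof. ∎

**Proof of Theorem 2.** We choose $K_0$, then $\alpha_*$, then $\varepsilon_0$, each depending only on $K$. Since $k\ge\varepsilon^{-2}$, a small $\varepsilon_0$ makes $\ell$ as large as needed. It also ensures $i_0\ge2$, and that the final failure probability $(C/\ell)^\ell$ is at most $1/k$.

*Moments.* Put $\mu_*=\sqrt n\Sigma$ and $\xi_t=\sqrt n(S_t^\circ-\Sigma)$. For symmetric $U$ with $\|U\|_F=1$, the variable $\langle\xi_t,U\rangle$ is distributed as $n^{-1/2}\sum_{i\le n,\,j\le p}\kappa_j(g_{ij}^2-1)$. Here the $g_{ij}$ are independent standard normal and $\sum_j\kappa_j^2\le K^2$. By Bernstein's inequality, $\xi_t$ satisfies (6) with a constant of order $K$.

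Choose $K_0$ so that (6) holds for every image of $\xi_t$ under an affine map whose linear part and shift have norm at most $K$. We apply Proposition 3 to each filter conditionally on everything that precedes its start.

*Lengths.* An epoch has length $L\ge\varepsilon k/(\alpha_*\ell)$. Round $i$ has length $L_i$ with $\varepsilon k\le\alpha_iL_i\le4\varepsilon k$. By (3), all these lengths satisfy the condition of Proposition 3.

*Burn-in.* Call an epoch good if it contains at most $\alpha_*L$ outlying studies. At most $\ell$ epochs are not good.

In a good epoch, consider any run with radius $r$ that rejects at most $3\alpha_*L$ studies. Let $\bar x$ be the average of its accepted $x_t$, and $\bar x'$ the average of those that are clean. There are at least $L/2$ of the latter. Lemma 2(c), applied to $\xi_t$, gives $|\bar x'-\mu_*|\le C\alpha_*\sqrt{\psi(\alpha_*)}$.

Proposition 3(i) gives $\|\sum_tw_t(x_t-\bar x)(x_t-\bar x)^\top\|\le C\psi(\alpha_*)r^2L$. The accepted residuals $x_t-\bar x$ sum to zero. Applying the Cauchy–Schwarz inequality to the outlying ones yields $|\bar x-\bar x'|\le Cr\sqrt{\alpha_*\psi(\alpha_*)}$. For small $\alpha_*$, uniformly in $n$, we conclude that

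$$|\bar x-\mu_*|\le r/4 .$$

Conversely, suppose that a candidate $x$ has $|x-\mu_*|\le r$. Then the clean vectors of the run $(x,r)$ satisfy (6), so in a good epoch this run rejects at most $3\alpha_*L$ studies.

Let $d$ be the distance from $\mu_*$ to the list. It never increases, and initially $d\le K\sqrt{np}\le2^\ell$. A good epoch selects $r\le\max(1,2d)$, and so replaces $d$ by at most $\max(1/4,d/2)$. After $\ell$ good epochs, $d\le1$. Each later good epoch selects $r=1$ and appends a point within $1/4$ of $\mu_*$.

At least $8\ell$ of the $10\ell+1$ candidates are such points. Hence the final selection is possible and lies within $3/4$ of $\mu_*$. Clipping eigenvalues is the Frobenius projection onto a convex set containing $\Sigma$, so it does not increase errors. With $d_i=\sqrt n\|T_i-\Sigma\|_F$, we obtain $d_{i_0}\le1$.

*Rounds.* Suppose that $d_i\le1$, and put $\Sigma'=T_i^{-1/2}\Sigma T_i^{-1/2}$. The clean vectors of round $i$ satisfy (6). Their mean is $\sqrt{n/2}(\Sigma'-I)$ and their covariance operator is $U\mapsto\Sigma'U\Sigma'$. Hence $\gamma\le Cd_i$. By Proposition 3(ii), at least $0.7L_i$ studies are accepted, and

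$$\max_{t'\le k_{i-1}}\Big\|\sum_{k_i<t\le t'}w_t(S_t-\Sigma)\Big\|_F\le\frac{CL_i}{\sqrt n}\big\{\alpha_i\sqrt{\psi(\alpha_i)}+\sqrt{\alpha_id_i}\big\}.$$

In particular, $d_{i-1}\le d_i/4+C\alpha_i\sqrt{\psi(\alpha_i)}$, which is at most one for small $\alpha_*$. As $\alpha_{i-1}=\alpha_i/2$ and $\alpha_{i_0}\ge\alpha_*/40$, induction gives $d_i\le C\alpha_i\sqrt{\psi(\varepsilon)}$. Consequently, in every round,

$$\max_{t'\le k_{i-1}}\Big\|\sum_{k_i<t\le t'}w_t(S_t-\Sigma)\Big\|_F\le Ck\delta.\tag{9}$$

*The estimate.* By (1) and (7),

$$\widehat\Sigma_t-\Sigma=\frac{\pi_0(I-\Sigma)+\sum_{s=1}^t\pi_s(S_s-\Sigma)}{\sum_{s=0}^t\pi_s}.$$

Any $t\ge C\varepsilon k$ lies in a round $i<i_0$. Round $i+1$ contributes at least $c4^{-i}k$ to the denominator. By (9), the numerator has Frobenius norm at most $\pi_0K\sqrt p+C2^{-i}k\delta\le C2^{-i}k\delta$. The error is thus at most $C2^i\delta\le C\delta k/t$. For $t=k$ and small $\varepsilon_0$ it is below $1/(2K)$, and the bound for the inverse follows.

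*Resources.* The levels below the top hold at most $Ch\ell^2J^2\le C\ell^9D^{2/h}$ probes. The top level has at most $C\ell^6\alpha^{-2}$ blocks and $C\ell^5\alpha^{-1}$ rates, hence at most $C\ell^{13}\alpha^{-3}$ probes. At most $C\ell^2$ filters run at once, each with $\alpha\ge\varepsilon$. A study costs $O(p^2)$ operations per probe, plus $O(np^2+p^3)$ to form and whiten $S_t$. ∎

**Proof of Corollary 1.** Work on the event that (9) holds and round 1 accepts at least $k/4$ studies. Put $g=\lceil\log(p/\delta)\rceil\le\ell$. For $j=g,\dots,1$, let stage $j$ consist of the next

$$m_j=\lfloor k\max(2^{-j},1/g)/8\rfloor$$

accepted studies of round 1, and give these the penalty $\lambda=m_j/(18K^2)$. This is possible because $\sum_jm_j\le k/4$. All other studies receive $\lambda=\infty$ and are omitted from the indexing below.

We use, for positive definite $A$ and $B$,

$$\langle A^{-1}-B^{-1},A-B\rangle\le-\frac{\|A-B\|_F^2}{\|A\|\,\|B\|}.\tag{10}$$

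Let $\bar\Omega_t$ follow (2) from $I$ with the same penalties, but with $\Sigma$ in place of $S_t$. Then $\lambda\bar\Omega_t-\bar\Omega_t^{-1}=\lambda\bar\Omega_{t-1}-\Sigma$. Since $x\mapsto\lambda x-1/x$ is increasing, the eigenvalues of $\bar\Omega_t$ stay in $[1/K,K]$. By (10), each step divides $\|\bar\Omega_t-\Omega\|_F$ by at least $1+1/(K^2\lambda)$, so each stage divides it by at least four. Its final value is at most $4^{-g}K\sqrt p\le K\delta$.

Within stage $j$, restart the index and put

$$E_t=\lambda^{-1}\sum_{s\le t}(S_s-\Sigma),\qquad B_t=\bar\Omega_t-E_t,\qquad F_t=\widehat\Omega_t-B_t,\qquad f_t=\|F_t\|_F .$$

By (9), $\|E_t\|_F\le\omega_j:=C\delta\min(2^j,g)$. The assumptions make $\omega_j$ as small as we wish in terms of $K$. So $B_t$ has its eigenvalues in $[1/(2K),2K]$. From (2),

$$F_t=F_{t-1}+\lambda^{-1}(\widehat\Omega_t^{-1}-B_t^{-1})+\lambda^{-1}(B_t^{-1}-\bar\Omega_t^{-1}).$$

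Take the inner product with $F_t$ and use (10):

$$f_t\Big\{1+\frac1{2K\lambda(2K+f_t)}\Big\}\le f_{t-1}+\frac{2K^2\omega_j}{\lambda}.$$

If $f_0\le1/2$, then $f_t\le1/2+36K^4\omega_j\le1$ throughout the stage. The factor in braces is then at least $1+3/m_j$. The stage therefore ends with

$$\|\widehat\Omega-\bar\Omega\|_F\le f_0/4+(36K^4+1)\omega_j\le1/2 .$$

The first stage starts with $f_0=0$. By induction, the final difference is at most $C\sum_j4^{-j}\omega_j\le C\delta$. ∎

**Proof of Corollary 2.** Read $1/n$ as zero in $\psi$ and in (6); Lemma 2 and Proposition 3 are unaffected. Run the burn-in on the observed vectors $x_t$, with initial candidate $0$. In round $i$, use $z_t=x_t-T_i$, where $T_i$ is the selected candidate or the preceding accepted average, without rescaling or clipping.

With $d_i=|T_i-\mu|\le1$ we have $\gamma=d_i^2\le d_i$. The burn-in argument, the recursion for $d_i$ and the count of probes in the proof of Theorem 2 thus apply unchanged. They give $|T_0-\mu|\le C\varepsilon\sqrt{\log(1/\varepsilon)}$. ∎
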